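\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\est}{\widehat{\theta}_{\mathcal{N}}}

\begin{document}
\title{\normalsize\bfseries A SHORT PROOF OF STRONG CONSISTENCY FOR THE SPECTRAL ESTIMATOR OF A HILBERT--VALUED LOG--INTENSITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fr\'{\i}as, Torres-Signes and Ruiz--Medina on the strong consistency of a Whittle--type estimator for Cox processes with Hilbert--valued log--intensity. Their normalization of the innovations forces the spectral density operators to be diagonal, so the loss is a supremum of scalar Whittle contrasts. Consistency then follows from compactness and the inequality $\log x\leq x-1$. Four of the original hypotheses are not needed, among them the uniform Ces\`aro summability of the inverse spectral density. Two examples clarify the role of the normalization and of the dimension.
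\end{abstract}

\section{Introduction}

A Cox process is a Poisson process with a random intensity \cite{Cox}. In the log--Gaussian case, its law is determined by the mean and covariance of the log--intensity \cite{MSW}. Fr\'{\i}as, Torres-Signes and Ruiz--Medina \cite{FTR} let the log--intensity take values in a Hilbert space. They fit its spatial covariance by minimizing a functional of the periodogram operator, and their main result (Theorem 1 in \cite{FTR}) is the almost sure (a.s.) convergence of the minimizer to the true parameter.

For real--valued data, this method goes back to Whittle (see, e.g., \cite{Whittle} in the spatial case). Hannan \cite{Hannan} proved strong consistency for linear time series, and his argument is the model for \cite{FTR}. Limit theorems for the integrated periodogram, uniform over classes of weights, can be found in \cite{Dahlhaus}; \cite{MN}; \cite{BDL}, among others. For functional data, we refer to \cite{PT} on nonparametric spectral estimation, and to \cite{Ruiz19} on minimum contrast estimation under long range dependence. We know of no proof of the theorem in \cite{FTR} other than the original one.

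That proof replaces the inverse spectral density by a Ces\`aro sum and splits the error into three terms. The main term is treated by passing from an $L^{1}$ to an $L^{2}$ norm, discretizing at the Fourier frequencies, and applying Parseval's identity with a remainder taken from \cite{Hannan}.\footnote{As printed, this step asserts $L^{1}$ convergence of the weighted periodogram, which fails in general. For real standard Gaussian white noise, in the notation below, $\int|\cI_{\cN}-1|$ has bounded second moment and its mean tends to $2/e$.} The minimizer of the limit loss is identified through prediction theory. Since the limit is only pointwise in the parameter, a further argument with a regularized inverse completes the proof.

The present paper starts from a structural observation: the hypotheses force the spectral density operators to be diagonal in the basis that defines the loss. The modulus in the loss then disappears, and each of its terms is linear in a nonnegative scalar periodogram. One compactness argument handles all coordinates and parameters together, and one chain of inequalities concludes. No Ces\`aro sums, $L^{2}$ estimates of the periodogram, discretization or regularization are required. Apart from elementary inequalities, we use only the theorems of Weierstrass and Arzel\`a--Ascoli.

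The individual devices are classical. The exponential multiplier in Step~1 below comes from the proof of Szeg\H{o}'s theorem by Helson and Lowdenslager \cite{HL}. For vector time series, the conclusion of that step corresponds to the vanishing of Geweke's measure of linear dependence \cite{Geweke}. Testing a nonnegative periodogram against trigonometric polynomials, as in Step~2, is the idea of \cite{Hannan}. Step~3 is the usual minimum contrast comparison.

The paper is organized as follows. Section \ref{s2} fixes the notation. Section \ref{s3} contains the assumptions, the theorem and its complete proof. Section \ref{s4} gives two examples, and Section \ref{s5} some final comments. The Appendix shows that two weaker readings of the assumptions lead to the same conclusion.

\section{The spatial $\cH$--valued log--intensity}
\label{s2}

Let $\cH$ be a real separable Hilbert space with complexification $\cH+i\cH$. The inner product is linear in its first argument, and $(x\otimes y)h=\langle h,y\rangle x$. The log--intensity is a zero--mean stationary $\cH$--valued random field $\{\varkappa_{\bz}\}$ with $E\|\varkappa_{\bz}\|^{2}<\infty$. A test function $\varphi\in\cH$ defines a Cox process with intensity $\exp\langle\varkappa_{\bz},\varphi\rangle$. Assumption A1 of \cite{FTR} asks that this intensity be locally integrable. It plays no role here, since the estimator is computed from the values $\varkappa_{\bz}$, $\bz\in\mathbb{Z}^{d}$.

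All integrals are over the torus $\mathbb{T}^{d}=(\mathbb{R}/2\pi\mathbb{Z})^{d}$, with respect to the probability measure $d\bxi/(2\pi)^{d}$. The covariance and spectral density operators are
\[
\cR_{\bz}=E[\varkappa_{\bz}\otimes\varkappa_{\bo}],\qquad
\cF(\bxi)=\sum_{\bz\in\mathbb{Z}^{d}}e^{-i\bz\cdot\bxi}\,\cR_{\bz}.
\]
The field is observed on a grid $G_{\cN}=\prod_{j=1}^{d}\{1,\dots,\cN_{j}\}$ with $\cN$ nodes. Its discrete Fourier transform and periodogram operator are
\[
\widetilde{\varkappa}_{\cN}(\bxi)=\frac{1}{\sqrt{\cN}}\sum_{\by\in G_{\cN}}e^{-i\by\cdot\bxi}\varkappa_{\by},\qquad
\cI_{\cN}(\bxi)=\widetilde{\varkappa}_{\cN}(\bxi)\otimes\widetilde{\varkappa}_{\cN}(\bxi).
\]
Both $\cF$ and $\cI_{\cN}$ are $(2\pi)^{d}$ times their counterparts in \cite{FTR}; this factor cancels in the loss. Their Fourier coefficients are the theoretical and empirical covariance operators:
\begin{equation}
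\int e^{i\bz\cdot\bxi}\cF=\cR_{\bz},\qquad
\int e^{i\bz\cdot\bxi}\cI_{\cN}=\cC_{\cN}(\bz):=\frac{1}{\cN}\sum_{\by,\,\by+\bz\in G_{\cN}}\varkappa_{\by+\bz}\otimes\varkappa_{\by}.
\label{fourier}
\end{equation}

\section{Strong--consistent estimation in the spectral domain}
\label{s3}

We keep the labels of \cite{FTR} for the assumptions.

\medskip
\noindent\textbf{Assumption A2}. For each $\bz\in\mathbb{Z}^{d}$, $\cC_{\cN}(\bz)\to\cR_{\bz}$ a.s.\ in the Hilbert--Schmidt norm, as $\cN\to\infty$.
\medskip

Let $\Theta\subset\mathbb{R}^{q}$ be compact. Let $\{\cF_{\theta}(\bxi),\ \bxi\in\mathbb{T}^{d},\ \theta\in\Theta\}$ be a family of spectral density operators, each invertible in the algebra of bounded operators on $\cH+i\cH$ (see Remark \ref{rdim}). Fix an orthonormal basis $\{\varphi_{k}\}$ of $\cH+i\cH$, and write
\[
f_{k,\theta}=\langle\cF_{\theta}\varphi_{k},\varphi_{k}\rangle,\qquad
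I_{\cN,k}=\langle\cI_{\cN}\varphi_{k},\varphi_{k}\rangle=|\langle\widetilde{\varkappa}_{\cN},\varphi_{k}\rangle|^{2}.
\]
The spatial past is described by a half--space $S\subset\mathbb{Z}^{d}$. This means that $S+S\subset S$, and that $S$, $\{\bo\}$, $-S$ partition $\mathbb{Z}^{d}$. The lexicographic half--space covers, in particular, the quadrant models used in \cite{FTR}. The following conditions are assumed.

\medskip
\noindent(C1) If $\theta\neq\theta'$, then $\cF_{\theta}\neq\cF_{\theta'}$ on a set of positive measure.

\smallskip
\noindent(C2) The map $(\bxi,\theta)\mapsto\cF_{\theta}(\bxi)$ is continuous in the operator norm.

\smallskip
\noindent(C3) Each $\cF_{\theta}$ is the spectral density of a moving average $\epsilon_{\bz}+\sum_{\bu\in S}A_{\bu,\theta}\,\epsilon_{\bz-\bu}$, whose innovation process $\epsilon$ is a generalized white noise with identity autocovariance operator, and
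\begin{equation}
\int\log f_{k,\theta}=0,\qquad \forall k,\quad \forall\theta\in\Theta.
\label{norm}
\end{equation}

The moving average converges in mean square against each test function $h$, that is, $\sum_{\bu}\|A_{\bu,\theta}^{*}h\|^{2}<\infty$. Its spectral density is given, for almost every $\bxi$, by
\begin{equation}
\langle\cF_{\theta}\varphi_{k},\varphi_{l}\rangle=\langle v_{k},v_{l}\rangle,\qquad
v_{k}(\bxi)=\varphi_{k}+\sum_{\bu\in S}e^{i\bu\cdot\bxi}A_{\bu,\theta}^{*}\varphi_{k},
\label{factor}
\end{equation}
where the series converges in $L^{2}(\mathbb{T}^{d};\cH+i\cH)$.

\begin{remark}
\label{rdim}
From (\ref{norm}) and $x\geq 1+\log x$, every coordinate has variance $\int f_{k,\theta}\geq1$. Since $E\|\varkappa_{\bo}\|^{2}<\infty$, the hypotheses of \cite{FTR}, taken literally, force $\dim\cH<\infty$. In particular, the inverses appearing there are automatically bounded. The proof below does not use finite dimensionality, and also applies to generalized fields with infinitely many coordinates (see Example 2).
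\end{remark}

The estimator $\est$ of \cite{FTR} is any minimizer over $\Theta$ of the loss
\begin{equation}
\sigma_{\cN}(\theta)=\sup_{k}\int\left|\left\langle\cI_{\cN}\cF_{\theta}^{-1}\varphi_{k},\varphi_{k}\right\rangle\right|.
\label{loss}
\end{equation}
The minimum is attained, because $\sigma_{\cN}$ is a supremum of continuous functions on a compact set.

\begin{theorem}
\label{th}
Let $\{\varkappa_{\bz},\ \bz\in\mathbb{Z}^{d}\}$ have spectral density $\cF_{\theta_{0}}$, with $\theta_{0}\in\Theta$. Under \textbf{Assumption A2} and conditions (C1)--(C3),
\[
\est\to\theta_{0}\quad\mbox{a.s.},\qquad\cN\to\infty.
\]
\end{theorem}

This contains Theorem 1 of \cite{FTR}, which has four further hypotheses: Assumption A1, the boundedness of $\int\cF_{\theta_{1}}\cF_{\theta_{2}}^{-1}$, the Ces\`aro condition (C4) recalled in the Appendix, and $\theta_{0}\in\mathrm{Int}(\Theta)$.

\begin{proof}
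By (C2) and the continuity of inversion, $\cF_{\theta}(\bxi)$ and its inverse are uniformly continuous and bounded on the compact set $\mathbb{T}^{d}\times\Theta$. Hence the functions $f_{k,\theta}$ are equicontinuous, and $c^{-1}\leq f_{k,\theta}\leq c$ for a constant $c$ independent of $k$ and $\theta$.

\medskip
\noindent\emph{Step 1. The operators $\cF_{\theta}$ are diagonal.}
Fix $k$ and $\theta$, and put $a=\langle v_{k},\varphi_{k}\rangle$. By (\ref{factor}), $a$ has mean $1$ and frequencies in $S\cup\{\bo\}$, and $|a|^{2}\leq\|v_{k}\|^{2}=f_{k,\theta}$. Let $p$ be a trigonometric polynomial with frequencies in $S$. For $n\geq1$, the frequencies of $ap^{n}$ lie in $S$, so $\int ap^{n}=0$. Expanding the exponential and applying the Cauchy--Schwarz inequality,
\[
1=\left|\int a\,e^{-p}\right|^{2}\leq\int|a|^{2}e^{-(p+\overline{p})}.
\]
Every real trigonometric polynomial of mean zero has the form $p+\overline{p}$. By (\ref{norm}) and the Weierstrass theorem, we may therefore let $p+\overline{p}\to\log f_{k,\theta}$ uniformly, obtaining $\int|a|^{2}/f_{k,\theta}\geq1$. The integrand is at most $1$, so $|a|=\|v_{k}\|$, that is, $v_{k}=a\varphi_{k}$, almost everywhere. By (\ref{factor}) and continuity, $\langle\cF_{\theta}\varphi_{k},\varphi_{l}\rangle\equiv0$ for $l\neq k$. Thus,
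\begin{equation}
\cF_{\theta}\varphi_{k}=f_{k,\theta}\,\varphi_{k},\qquad
\sigma_{\cN}(\theta)=\sup_{k}\int\frac{I_{\cN,k}}{f_{k,\theta}}.
\label{diag}
\end{equation}

\medskip
\noindent\emph{Step 2. The sampling error vanishes.}
Fix an outcome in the event of probability one on which \textbf{Assumption A2} holds for all $\bz$. On $C(\mathbb{T}^{d})$, consider the seminorms
\[
D_{\cN}(g)=\sup_{k}\left|\int g\,(I_{\cN,k}-f_{k,\theta_{0}})\right|.
\]
By (\ref{fourier}), $D_{\cN}(e^{i\bz\cdot\bxi})\to0$, so $D_{\cN}(p)\to0$ for every trigonometric polynomial $p$. Since $I_{\cN,k}\geq0$, we also have $D_{\cN}(g)\leq(2c+D_{\cN}(1))\|g\|_{\infty}$. The functions $1/f_{k,\theta}$ are uniformly bounded and equicontinuous. Given $\varepsilon>0$, the Arzel\`a--Ascoli and Weierstrass theorems provide finitely many trigonometric polynomials $p_{j}$ such that each $1/f_{k,\theta}$ is uniformly within $\varepsilon$ of one of them. Hence,
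\[
\Delta_{\cN}:=\sup_{k,\theta}D_{\cN}(1/f_{k,\theta})\leq\max_{j}D_{\cN}(p_{j})+(2c+D_{\cN}(1))\,\varepsilon .
\]
The right--hand side tends to $2c\varepsilon$, and therefore $\Delta_{\cN}\to0$.

\medskip
\noindent\emph{Step 3. Conclusion.}
By (\ref{diag}) and the definition of $\est$, for every $k$,
\[
\int\frac{f_{k,\theta_{0}}}{f_{k,\est}}\leq\sigma_{\cN}(\est)+\Delta_{\cN}\leq\sigma_{\cN}(\theta_{0})+\Delta_{\cN}\leq1+2\Delta_{\cN}.
\]
Let $\theta$ be a limit point of $\est$, and put $r=f_{k,\theta_{0}}/f_{k,\theta}$. Then $\int r\leq1$ by (C2), and $\int\log r=0$ by (\ref{norm}), so
\[
\int(r-1-\log r)\leq0.
\]
The integrand is continuous and nonnegative, and vanishes only where $r=1$. Thus $f_{k,\theta}=f_{k,\theta_{0}}$ for every $k$. By (\ref{diag}), $\cF_{\theta}=\cF_{\theta_{0}}$, and (C1) gives $\theta=\theta_{0}$. Since $\Theta$ is compact, $\est\to\theta_{0}$.
\end{proof}

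\section{Examples}
\label{s4}

The two examples below concern the scope of the assumptions, and are not needed for Theorem \ref{th}.

\medskip
\noindent\emph{Example 1}. The innovation representation in (C3) is essential: identity (\ref{norm}) alone does not give consistency. Take $\cH=\mathbb{R}^{2}$ with its standard basis, $\Theta=[0,3/4]$, and
\[
\cF_{\theta}(\bxi)\equiv\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix}.
\]
Let the $\varkappa_{\bz}$ be independent centered Gaussian vectors with covariance $\cF_{1/2}$. Then \textbf{Assumption A2}, (C1), (C2) and (\ref{norm}) hold, but the covariance of the innovations is not the identity. With $\cC=\cC_{\cN}(\bo)$, the triangle and Cauchy--Schwarz inequalities give
\[
|\langle\cC\cF_{\theta}^{-1}\varphi_{1},\varphi_{1}\rangle|^{2}\leq\sigma_{\cN}(\theta)^{2}\leq
\max_{k}\,\langle\cC\varphi_{k},\varphi_{k}\rangle\,\langle\cC\cF_{\theta}^{-1}\varphi_{k},\cF_{\theta}^{-1}\varphi_{k}\rangle.
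\]
Almost surely, the upper bound tends to $(1-\theta+\theta^{2})/(1-\theta^{2})^{2}$, which equals $208/225<1$ at $\theta=1/4$. The lower bound tends to $1$ along any sequence of parameters converging to $1/2$. Hence, a.s., the true value $1/2$ is not a limit point of $\est$.

\medskip
\noindent\emph{Example 2}. Let $\dim\cH=\infty$, and let the log--intensity be a generalized field, given by its coordinates in the basis $\{\varphi_{k}\}$. Define the loss by (\ref{diag}). The proof of Theorem \ref{th} uses \textbf{Assumption A2} only through
\begin{equation}
\sup_{k}\delta_{\cN}(\bz,k)\to0\quad\mbox{a.s.},\qquad
\delta_{\cN}(\bz,k)=\left|\int e^{i\bz\cdot\bxi}(I_{\cN,k}-f_{k,\theta_{0}})\right|,
\label{weak}
\end{equation}
for each $\bz$. It therefore applies unchanged under (\ref{weak}). It also applies if the suprema over $k$ in (\ref{diag}), (\ref{weak}) and $D_{\cN}$ are restricted to $k\leq K_{\cN}$, with $K_{\cN}\to\infty$, since Step 3 treats one fixed $k$ at a time.

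Along an increasing sequence of grids, a suitable deterministic $K_{\cN}$ exists whenever $\delta_{\cN}(\bz,k)\to0$ a.s.\ for each $\bz$ and $k$. Indeed, choose $n_{1}<n_{2}<\dots$ with
\[
P\Big[\sup_{\cN\geq n_{j}}\ \max_{k\leq j,\ |\bz|\leq j}\delta_{\cN}(\bz,k)>1/j\Big]\leq2^{-j},
\]
set $K_{\cN}=j$ for $n_{j}\leq\cN<n_{j+1}$, and apply the Borel--Cantelli lemma. By the ergodic theorem, this covers Gaussian SAR$\cH$(1) models of the kind simulated in \cite{FTR}, observed on square grids. An instance with infinitely many nontrivial coordinates is
\[
f_{k,\theta}(\bxi)=\left|1-\tfrac{\theta}{k}e^{i\xi_{1}}\right|^{-2}\left|1-\tfrac{\theta}{k}e^{i\xi_{2}}\right|^{-2},\qquad k\geq1,\quad\theta\in[0,1/2].
\]

\section{Concluding remarks}
\label{s5}

By (C2), Theorem \ref{th} also gives the a.s.\ convergence of the fitted covariance operators $\int e^{i\bz\cdot\bxi}\cF_{\est}$ to $\cR_{\bz}$, in the operator norm and uniformly in $\bz$. In the log--Gaussian case, the plug--in estimators of the pair correlation function and of the product densities are continuous functions of these operators, so they are strongly consistent as well.

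Step 1 shows that (C3) describes exactly uncorrelated coordinate fields sharing a common parameter. In view of Example 1, a general treatment of correlated coordinates requires a loss other than (\ref{loss}).

\section*{Appendix. Two weaker readings of the assumptions}

\noindent\emph{The moving average is assumed only at $\theta_{0}$.} Suppose that the field is $\cH$--valued, and that for $\theta\neq\theta_{0}$ condition (C3) is reduced to (\ref{norm}). The theorem still holds. Steps 1 and 2, applied at $\theta_{0}$, show that $\cF_{\theta_{0}}$ is diagonal and that $\sigma_{\cN}(\theta_{0})\to1$. By Remark \ref{rdim}, $\cI_{\cN}-\cF_{\theta_{0}}$ is a finite matrix. Its entries have $L^{1}$ norm at most $\mathrm{tr}(\cC_{\cN}(\bo)+\cR_{\bo})$, and Fourier coefficients tending to zero. The argument of Step 2, entry by entry, gives $\int(\cI_{\cN}-\cF_{\theta_{0}})\cF_{\theta}^{-1}\to0$ uniformly in $\theta$. Moving the modulus in (\ref{loss}) outside the integral, we find that every limit point $\theta$ of $\est$ satisfies
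\[
1\geq\int f_{k,\theta_{0}}\,\langle\cF_{\theta}^{-1}\varphi_{k},\varphi_{k}\rangle\geq\int\frac{f_{k,\theta_{0}}}{f_{k,\theta}}.
\]
The second bound is the Cauchy--Schwarz inequality for $\langle\cF_{\theta}^{1/2}\varphi_{k},\cF_{\theta}^{-1/2}\varphi_{k}\rangle=1$. As in Step 3, $f_{k,\theta}=f_{k,\theta_{0}}$. Equality then holds in Cauchy--Schwarz at every $\bxi$, so $\varphi_{k}$ is an eigenvector of $\cF_{\theta}(\bxi)$. Hence $\cF_{\theta}=\cF_{\theta_{0}}$ and $\theta=\theta_{0}$.

\medskip
\noindent\emph{The inverses are not assumed bounded.} For a generalized field, one might assume only that $\cF_{\theta}(\bxi)$ is injective, together with condition (C4) of \cite{FTR}: the Ces\`aro sums of the Fourier series of $g=\langle\cF_{\theta}^{-1}\varphi_{k},\varphi_{k}\rangle$ converge uniformly in $\bxi$, $k$ and $\theta$. This gives no further models. Step 1 only needs $f_{k,\theta}$ to be positive and continuous, so $\cF_{\theta}$ is diagonal and $g=1/f_{k,\theta}$. Choose $M$ such that the Ces\`aro sum $g_{M}$ of order $(M,\dots,M)$ satisfies $\|g-g_{M}\|_{\infty}\leq1$ for all $k$ and $\theta$. Its weight at any $\bz\neq\bo$ is at most $1-1/M$, so the Fourier coefficients satisfy $|\widehat{g}(\bz)|\leq M$. Thus $\|g-\widehat{g}(\bo)\|_{\infty}\leq B:=1+M(2M)^{d}$. By (\ref{norm}), $\min g\leq1$, and therefore $\|\cF_{\theta}^{-1}(\bxi)\|\leq1+2B$.

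\end{document}
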